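# Small-noise escape of the posterior from its Hessian-based approximation in source-free Darcy flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the small-noise behavior of the posterior for the log-permeability of source-free Darcy flow through the unit square. The whole pressure field is observed in white noise of level $\sigma$, and the prior is a fixed Gaussian with covariance $(\gamma-\beta\Delta)^{-\alpha}$, $\alpha>2$. For every true field with rapidly decaying cosine coefficients, the posterior escapes to infinity at the exact rate $\sigma^{-1/(\alpha+1)}$, along directions that leave the pressure unchanged. The rescaled posterior satisfies a large deviation principle with an explicit free energy. The MAP point is negligible on this scale, so the Gaussian approximation built from a positive semi-definite misfit Hessian becomes singular with respect to the posterior. In the unit cube, for $\alpha>3$ and such a truth without stagnation points, the posterior escapes at a polynomial rate in the maximum norm. It does so even if the log-permeability is also observed directly with noise level $\sigma'\gg\sigma^{1/(2\alpha+2)}$. This gives an identifiable, well-specified model in which accurate additional data destroy posterior consistency.

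## 1. Introduction

Predictions of subsurface flow depend on a permeability field that has to be inferred from pressure measurements. The Bayesian solution of this inverse problem is a measure on a function space. Large-scale methods explore it through the maximum a posteriori (MAP) point and the Hessian of the negative log-posterior at that point. They rely on the picture that the data reduce the uncertainty in some directions and leave it close to the prior in the others.

Chen, Villa and Ghattas [3] built a sparse quadrature on this picture. For a prior covariance $\mathcal A^{-\alpha}$ and a positive semi-definite misfit Hessian, they showed that the eigenvalues of the Hessian-based covariance are dominated by those of the prior. They deduced dimension-independent rates for suitable integrands when $\alpha$ exceeds the space dimension $d$. Their nonlinear test case is source-free Darcy flow in one dimension, where they note that the constant component of the log-permeability is not informed by the data. They leave open what happens for very small noise. For $d\ge2$ the uninformed directions form an infinite-dimensional space, namely the functions that are constant along streamlines (see [16]). We ask what the posterior does in these directions.

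Existing small-noise theory does not answer this question. In underdetermined linear problems of finite dimension, the posterior converges to the prior conditioned on the exact solutions [18]. Convergence to conditional measures is also known for Gaussian priors and finitely many nonlinear observations [4]. Error bounds for the Gaussian approximation at the MAP point [12, 14, 17] concern finite-dimensional parameters under nondegeneracy conditions. Consistency theorems for Darcy flow [9, 10, 15, 19] rest on stability estimates for the inverse problem, which fail here.

We show that the picture above can fail completely. More specifically, let the whole pressure field be observed in white noise of level $\sigma$, let the prior be fixed with $\alpha>d$, and let the true log-permeability have a smooth even reflection. Put $L=\sigma^{-1/(\alpha+1)}$.

For $d=2$, the posterior law of $m/L$ satisfies a large deviation principle with speed $L^2$ and an explicit rate function, none of whose minimizers is constant (Theorem 4.4). A typical posterior sample is therefore a medium layered along the streamlines, with permeability contrast at least $e^{cL}$. This holds even when the true medium is homogeneous. The MAP point is $o(L)$, so the Hessian-based Gaussian misses almost all of the posterior mass (Theorem 5.1 and Corollary 5.2).

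For $d=3$ we assume in addition that the true flow has no stagnation point. The escape then survives direct observations of $m$ with noise level $\sigma'\gg L^{-1/2}$, although these observations alone give a consistent posterior when $\sigma'\to0$ (Theorem 4.5). This is inconsistency in the sense of Diaconis and Freedman [6], with a standard Gaussian prior and a truth in its Cameron–Martin space.

The cause is a volume effect. Strong layering does not change the pressure, but it makes the pressure less sensitive to fine-scale perturbations, so more prior mass fits the data near a layered medium. In finite dimensions this is the familiar determinant weight on a manifold of minimizers [7, 13], which does not depend on the noise level. Here the number of resolved modes grows like $L^d$, and the determinant overcomes the prior. For $d=2$ it does so through a logarithmic divergence, much as in the Coleman–Weinberg mechanism [5]. To control the nonlinearity at exponentially large contrast, we damp the low frequencies of the forward operator, as in continuous data assimilation [1]. We then show that the damping can be produced exactly by a small change of the permeability.

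Section 2 sets up the problem and proves a priori estimates. Section 3 computes the free energy of the linearized problem. Section 4 proves the limit theorems, Section 5 compares them with the Hessian-based approximation, and Section 6 concludes. A spectral asymptotic formula is proved in Appendix A.

## 2. Bayesian Inversion for Darcy Flow

### 2.1. The forward model and the Gaussian prior

Let $D=(0,1)^d$, $d\in\{2,3\}$. The pressure $u=u(m)$ solves
$$
\nabla\cdot(e^m\nabla u)=0\ \text{ in }D,\qquad u|_{x_1=0}=1,\qquad u|_{x_1=1}=0, \tag{2.1}
$$
with zero flux on the rest of the boundary. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$.

We extend functions by reflection to the torus $\mathbb T=(\mathbb R/2\mathbb Z)^d$. A function on $\mathbb T$ is called *even* if it is even in every variable, and *odd* if it is odd in $x_1$ and even in the other variables. Smoothness always refers to $\mathbb T$. The parameter space $X$ consists of the even $C^1$ functions, with norm $\|m\|_X=\|m\|_\infty+\|\nabla m\|_\infty$. The space of odd $L^2$ functions is $Y\cong L^2(D)$, and $Y^2=Y\cap H^2(\mathbb T)$. For $m\in X$, the function $u(m)-(1-x_1)$ is odd, lies in $W^{2,p}(\mathbb T)$ for all $p<\infty$, and depends continuously on $m$ in $Y^2$.

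The prior is $\mu_0=\mathcal N(0,\mathcal C_0)$ with $\mathcal C_0=\mathcal A^{-\alpha}$. Here $\mathcal A=\gamma-\beta\Delta$ has Neumann boundary conditions and $\beta,\gamma>0$. The Cameron–Martin space $E$ consists of the even functions in $H^\alpha(\mathbb T)$, with $\|h\|_E=\|\mathcal A^{\alpha/2}h\|$. We denote by $P_J$ the projection onto the first $J$ eigenfunctions of $\mathcal A$. The following assumption holds throughout.

**Assumption 1.** We have $\alpha>d$. The true parameter $m^\dagger$ is even and smooth, and the gradient of $u^\dagger=u(m^\dagger)$ has no zero.

The last condition is automatic for $d=2$ by Lemma 2.1. For $d=3$ it holds, for example, for $m^\dagger=0$.

We use standard facts on Gaussian measures from [2]. Prior samples lie in $C^\zeta(\mathbb T)$ for $\zeta<\alpha-d/2$, and Fernique's theorem gives
$$
\mu_0(\|m\|_{C^\zeta}>t)\le e^{-c_\zeta t^2}\quad\text{for large }t. \tag{2.2}
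$$
Since $\alpha>1+d/2$, we have $\mu_0(X)=1$, and $E$ is compactly embedded in $X$.

For $\sigma>0$, the scaled residual $v(m)=(u(m)-u^\dagger)/\sigma$ is the unique solution in $Y^2$ of
$$
-\Delta v-\nabla m\cdot\nabla v=B(m-m^\dagger),\qquad B=\sigma^{-1}\nabla u^\dagger\cdot\nabla. \tag{2.3}
$$
Hence $u(m^\dagger+h)=u^\dagger$ for every $h$ in the space of *uninformed directions*
$$
E_0=\{h\in E:\nabla u^\dagger\cdot\nabla h=0\}.
$$

**Lemma 2.1.** *If $d=2$, then $\nabla u^\dagger$ has no zero for any smooth even $m^\dagger$. Under Assumption 1:*

*(i) there is a bounded linear map $R:Y\cap H^\alpha(\mathbb T)\to E$, preserving smoothness, with $\nabla u^\dagger\cdot\nabla R\varphi=\varphi$;*

*(ii) the smooth elements of $E_0$ are dense in $E_0$, and one of them satisfies $\nabla h\ne0$ almost everywhere.*

*Proof.* Let $d=2$. By the Hartman–Wintner theorem [11], the critical points of a nonconstant solution of $\Delta u+b\cdot\nabla u=0$ with smooth $b$ are isolated and have negative index. The field $\nabla u^\dagger$ is periodic, so its indices on $\mathbb T$ sum to zero by the Poincaré–Hopf theorem. It therefore has no zero.

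Now let $\Theta(t,x')$ be the trajectory of $-\nabla u^\dagger/|\nabla u^\dagger|^2$ in $\mathbb R^d$ that starts at $(0,x')$. Then $u^\dagger(\Theta(t,x'))=1-t$. By the strong maximum principle and reflection, $\{u^\dagger=1\}=\{x_1=0\}$ and $\{u^\dagger=0\}=\{x_1=1\}$. So $\Theta$ is a smooth diffeomorphism of $\mathbb R^d$ that commutes with the reflections in all faces of $D$. It descends to $\mathbb T$, and composition with it preserves parity and Sobolev spaces.

In the coordinates $(t,x')$ we have $\nabla u^\dagger\cdot\nabla=-|\nabla u^\dagger|^2\partial_t$. Define $R\varphi$ as the primitive in $t$, vanishing at $t=0$, of the odd function $-\varphi/|\nabla u^\dagger|^2$. This proves (i). The elements of $E_0$ are the even $H^\alpha$ functions of $x'$ alone. Their cosine expansions, and the function $\cos(\pi x_1')$, give (ii). ∎

### 2.2. Bayes' formula

The data are $y=u^\dagger+\theta\sigma W$, where $W$ is Gaussian white noise on $L^2(D)$. We treat noisy data ($\theta=1$) and exact data ($\theta=0$) together. In both cases the likelihood is that of white noise of level $\sigma$, so the posterior is
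$$
\mu^y(S)=\frac{Z(S)}{Z(X)},\qquad Z(S)=\int_S e^{\ell(v(m))}\,d\mu_0(m),\qquad \ell(v)=\theta\langle W,v\rangle-\tfrac12\|v\|^2. \tag{2.4}
$$
Almost surely $W$ is a continuous functional on $Y^2$. Fubini's theorem gives $\mathbb E\,Z(S)\le\mu_0(S)$. Put
$$
L=\sigma^{-1/(\alpha+1)},\qquad n=L^d.
$$
These are the orders of the highest resolved frequency and of the number of resolved modes.

We write "w.h.p." for "with probability tending to one as $\sigma\to0$". By Markov's inequality, for deterministic sets $S=S_\sigma$,
$$
Z(S)\le e^n\mu_0(S)\quad\text{w.h.p.} \tag{2.5}
$$
Constants $C,c>0$ depend only on $d,\alpha,\beta,\gamma,m^\dagger$ unless we indicate otherwise. All estimates are asserted for $L$ above a threshold, which may depend on every quantity held fixed.

### 2.3. A priori estimates

Let $\Pi_r$ be the projection of $Y$ onto the eigenfunctions of $-\Delta$ with frequency $|k|\le r$. Its rank is at most $Cr^d$. For $\varphi\in Y^2$ and $\Lambda\ge1$ put
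$$
|\varphi|_\Lambda=\|\varphi\|+\Lambda^{-2}\|\Delta\varphi\|.
$$
Since $\|\nabla\varphi\|^2\le\|\varphi\|\,\|\Delta\varphi\|$, we have $\|\nabla\varphi\|\le\Lambda|\varphi|_\Lambda$. W.h.p., for all $\Lambda\ge L$ and $\varphi\in Y^2$,
$$
\|\Pi_\Lambda W\|\le C\Lambda^{d/2},\qquad |\langle W,\varphi\rangle|\le C\Lambda^{d/2}\|\varphi\|^{1/8}|\varphi|_\Lambda^{7/8}. \tag{2.6}
$$
The first bound follows from the strong law of large numbers. Summing it over dyadic shells gives $\sum_k(1+|k|^2/\Lambda^2)^{-7/4}W_k^2\le C\Lambda^d$, because $d<7/2$. The second bound then follows from Hölder's inequality.

**Lemma 2.2.** *Let $g\in X$ with $\|\nabla g\|_\infty\le a\Lambda$, $a\ge1$. If $\varphi\in Y^2$ solves $-\Delta\varphi-\nabla g\cdot\nabla\varphi=G$, then*
$$
|\varphi|_\Lambda\le Ca^2\|\varphi\|+2\Lambda^{-2}\|(I-\Pi_\Lambda)G\|.
$$

*Proof.* Using the equation only for frequencies above $\Lambda$, we get
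$$
\|\Delta\varphi\|\le\Lambda^2\|\varphi\|+a\Lambda\|\varphi\|^{1/2}\|\Delta\varphi\|^{1/2}+\|(I-\Pi_\Lambda)G\|.
$$
Young's inequality completes the proof. ∎

The operator $\sigma B$ is bounded from $E$ to $H^{\alpha-1}$, so
$$
\|(I-\Pi_r)Bm\|\le C\sigma^{-1}r^{1-\alpha}\|m\|_E. \tag{2.7}
$$
For the same reason, the seminorm $p(m)=L^{-2}\|(I-\Pi_L)Bm\|$ satisfies
$$
p(m)\le C\|m\|_E,\qquad \int p^2\,d\mu_0\le CL^{2\alpha-2}\sum_{|k|>L}|k|^{2-2\alpha}\le Cn. \tag{2.8}
$$
Gaussian concentration gives $\mu_0(p>a\sqrt n)\le e^{-ca^2n}$ for large $a$. For $a\ge1$ define
$$
\mathcal S_a=\{m\in X:\ \|m\|_X\le aL,\ |v(m)|_L\le a\sqrt n\}.
$$

**Lemma 2.3.** *For $a_0\ge1$ and $t>0$ there is $a\ge a_0$ such that, w.h.p.,*

*(i) $\ell(v(m))\le-tn$ for all $m\notin\mathcal S_a$ with $\|m\|_X\le a_0L$ and $p(m)\le a_0\sqrt n$;*

*(ii) $Z(\{\|m\|_X\le a_0L\}\setminus\mathcal S_a)\le e^{-tn}$.*

*Proof.* For $m$ as in (i) and $v=v(m)$, Lemma 2.2 gives $|v|_L\le C_1(\|v\|+\sqrt n)$, with $C_1$ depending on $a_0$. If $a\ge2C_1$, then $2C_1\|v\|\ge|v|_L>a\sqrt n$. By (2.6),
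$$
\ell(v)\le 2CC_1\sqrt n\,\|v\|-\tfrac12\|v\|^2,
$$
which is at most $-tn$ for large $a$. For (ii), enlarge $a_0$ so that $Z(p>a_0\sqrt n)\le e^{-(t+1)n}$ w.h.p., using (2.5). Then apply (i) with $t+1$. ∎

## 3. The Free Energy of the Linearized Problem

### 3.1. A damped linearization

Let $M=(L\log L)^{1/2}$. For a smooth even $h$ define
$$
\mathcal D_h=-\Delta-L\nabla h\cdot\nabla+M^2\Pi_M,\qquad K_h=\mathcal D_h^{-1}B.
$$
For $g$ in a bounded subset of $X$ and odd $\varphi\in H^1(\mathbb T)$,
$$
\langle(\mathcal D_h-\nabla g\cdot\nabla)\varphi,\varphi\rangle\ge\tfrac14\big(\|\nabla\varphi\|^2+M^2\|\varphi\|^2\big). \tag{3.1}
$$
Indeed, $\frac12\|\nabla\varphi\|^2+M^2\|\Pi_M\varphi\|^2\ge\frac12M^2\|\varphi\|^2$. The term with $h$ equals $\frac L2\langle(\Delta h)\varphi,\varphi\rangle$, and $L=o(M^2)$. The term with $g$ is absorbed by Young's inequality. In particular, $K_h:X\to Y^2$ is well defined and bounded.

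Write $s_j$ for singular values and $|\nabla|=(-\Delta)^{1/2}$ on $Y$. By (3.1), $\mathcal D_h^{-1}=|\nabla|^{-1}T_1|\nabla|^{-1}$ with $\|T_1\|\le4$. The operator $|\nabla|^{-1}\sigma B$ is bounded on $L^2$, so
$$
K_h\mathcal A^{-\alpha/2}=\sigma^{-1}|\nabla|^{-1}T_2\,\mathcal A^{-\alpha/2},\qquad\|T_2\|\le C. \tag{3.2}
$$
Regard $K_h$ as a map $E\to Y$ and put $\rho=(\alpha+1)/d>1$. The product inequality for singular values gives $s_j(\mathcal D_h^{-1})\le Cj^{-2/d}$, and $K=K_h$ satisfies
$$
s_j(K)\le C_*(n/j)^\rho,\qquad j\ge1. \tag{3.3}
$$
These constants do not depend on $h$; only the threshold for $L$ does. We call a deterministic bounded operator $K:X\to Y^2$ *admissible* if it satisfies (3.3) as a map $E\to Y$.

### 3.2. Spectral asymptotics

We use the three functions $f_0,f_1,f_*$ given by
$$
f_\theta(t)=\log(1+t)-\frac{\theta t}{1+t},\qquad f_*(t)=\frac t{1+t}.
$$
Each satisfies $f(0)=0$ and $0\le f'(t)\le1/(1+t)$. For such an $f$ put $\Psi_f(K)=\frac12\sum_jf(s_j(K)^2)$.

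**Lemma 3.1.** *Let $0<\tau<1/8$, and let $K,K'$ satisfy (3.3). If $s_j(K-K')\le\tau^2$ for some $j\le4\tau n$, then $|\Psi_f(K)-\Psi_f(K')|\le Cn\,\tau\log(1/\tau)$.*

*Proof.* By (3.3) and $f(t)\le\log(1+t)$, the indices $i\le j$ contribute at most $Cn\tau\log(1/\tau)$ to $\Psi_f(K)$. The indices $i>n/\tau$ contribute at most $Cn\tau^{2\rho-1}$. For the others we use $s_{i+j}(K)\le s_i(K')+\tau^2$. Since $s\mapsto f(s^2)$ is increasing and 1-Lipschitz, they contribute at most $\Psi_f(K')+\tau n$. Now exchange $K$ and $K'$. ∎

For $h\in X$ define
$$
q_h(x,k)=\frac{(\nabla u^\dagger(x)\cdot k)^2}{(\beta|k|^2)^\alpha\big(|k|^4+(\nabla h(x)\cdot k)^2\big)},\qquad
I_f(h)=\frac1{2(2\pi)^d}\int_D\int_{\mathbb R^d}f(q_h)\,dk\,dx. \tag{3.4}
$$
We have $q_h\le q_0\le C|k|^{-2\alpha-2}$. Hence $0<I_f(h)\le I_f(0)<\infty$, and $I_f$ is continuous on $X$ by dominated convergence. We abbreviate $I_\theta=I_{f_\theta}$ and $I_*=I_{f_*}$. The following Weyl law is proved in Appendix A.

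**Lemma 3.2.** *For every smooth even $h$ and $f\in\{f_0,f_1,f_*\}$, we have $n^{-1}\Psi_f(K_h)\to I_f(h)$.*

### 3.3. Gaussian integrals

**Lemma 3.3.** *Let $K$ be admissible. Then*
$$
\log\int e^{\ell(Kw)}d\mu_0(w)=-\Psi_{f_\theta}(K)+O_{\mathbb P}(\sqrt n),
$$
$$
\max_{w\in E}\big\{\ell(Kw)-\tfrac12\|w\|_E^2\big\}=\theta\,\Psi_{f_*}(K)+O_{\mathbb P}(\sqrt n).
$$
*Let $w$ be either the maximizer or a sample from the probability measure $\pi_K\propto e^{\ell(K\cdot)}\mu_0$. Then, with expectations taken also over $W$,*
$$
\mathbb E\|Kw\|^2\le Cn,\qquad \mathbb E\,\omega(w)^2\le\int\omega^2\,d\mu_0
$$
*for every continuous seminorm $\omega$ on $X$. The maximizer also satisfies $\mathbb E\|w\|_E^2\le Cn$.*

*Proof.* Expand $w=\sum\xi_j\phi_j$ in an orthonormal basis of $E$ consisting of right singular vectors of $K$. Under $\mu_0$ the $\xi_j$ are independent standard normal variables, and the series converges in $X$. We have
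$$
\ell(Kw)=\sum_j\big(\theta s_jW_j\xi_j-\tfrac12s_j^2\xi_j^2\big)
$$
with independent standard normal $W_j$. The maximum is $\frac\theta2\sum s_j^2W_j^2/(1+s_j^2)$, and the logarithm of the integral is this quantity minus $\frac12\sum\log(1+s_j^2)$. By (3.3), $\sum s_j^2/(1+s_j^2)\le Cn$. Chebyshev's inequality gives the two formulas.

Under $\pi_K$ the $\xi_j$ are independent and normal, with mean $\theta s_jW_j/(1+s_j^2)$ and variance $1/(1+s_j^2)$. The means are the coefficients of the maximizer. In both cases, after averaging over $W$, the coefficients are independent centered normal variables with variance at most
$$
\frac{1+2s_j^2}{(1+s_j^2)^2}\le\min\Big\{1,\frac2{1+s_j^2}\Big\}.
$$
This bounds $\mathbb E\|Kw\|^2$. Adding a suitable independent centered Gaussian to $w$ produces $\mu_0$, so Jensen's inequality bounds $\mathbb E\,\omega(w)^2$. For the maximizer, $\mathbb E\|w\|_E^2\le\sum s_j^2/(1+s_j^2)^2\le Cn$. ∎

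## 4. The Small-noise Limit of the Posterior

### 4.1. An upper bound for the likelihood

Near $Lh$, the residual is approximately linear in $m$ once a subspace of small relative dimension has been removed.

**Lemma 4.1.** *For $a\ge1$ and $\eta>0$ there is $\delta>0$ with the following property. For every smooth even $h$ and every $J$, there are admissible operators $K'$ with $K'P_J=0$ and*
$$
\limsup_{\sigma\to0}|n^{-1}\Psi_f(K')-I_f(h)|\le\eta,\qquad f\in\{f_0,f_1,f_*\},
$$
*such that, w.h.p.,*
$$
\ell(v(m))\le\ell(K'm)+\eta n\quad\text{for all }m\in\mathcal S_a\text{ with }\|m/L-h\|_X\le\delta.
$$

*Proof.* For such $m$, equation (2.3) for $v=v(m)$ reads
$$
\mathcal D_hv=B(m-m^\dagger)+M^2\Pi_Mv+G,\qquad G=\nabla(m-Lh)\cdot\nabla v,
$$
and $\|G\|\le\delta aL^2\sqrt n$. Fix a small $\tau$. By the singular value decomposition, $\mathcal D_h^{-1}=T'+T''$ with $\operatorname{rank}T'\le\tau n$ and $\|T''\|\le C/(\tau L^2)$.

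Let $Y_0$ be the span of $K_hm^\dagger$ and the ranges of $T'$, $\mathcal D_h^{-1}\Pi_M$ and $K_hP_J$. Since $M^d=o(n)$, we have $\dim Y_0\le2\tau n$. Put $r=\tau^{-\alpha-2}L$. Let $\Pi$ be the orthogonal projection onto $\operatorname{ran}\Pi_r\cap Y_0^\perp$, and set $K'=\Pi K_h$. Then $K'$ is admissible, $K'P_J=0$, and
$$
\Pi v=K'm+\Pi T''G,\qquad\|T''G\|\le C\delta a\tau^{-1}\sqrt n.
$$

The function $\ell$ is additive over the orthogonal decomposition
$$
v=\Pi v+(\Pi_r-\Pi)v+(I-\Pi_r)v.
$$
We bound the three terms w.h.p., uniformly in $m$. By (2.6), $\|\Pi W\|\le C_\tau\sqrt n$, so for $\delta\le1$,
$$
\ell(\Pi v)\le\ell(K'm)+C_{a,\tau}\,\delta n.
$$
The projection $\Pi_r-\Pi$ is deterministic and has rank at most $2\tau n$, so
$$
\ell((\Pi_r-\Pi)v)\le\tfrac12\|(\Pi_r-\Pi)W\|^2\le2\tau n.
$$
Finally $\|(I-\Pi_r)v\|\le(L/r)^2a\sqrt n$, so (2.6) gives
$$
\ell((I-\Pi_r)v)\le Ca(L/r)^{1/4}n\le Ca\tau n.
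$$

It remains to compare $K'$ with $K_h$. By (3.2),
$$
s_j((I-\Pi_r)K_h)\le C(L/r)(n/j)^{\alpha/d},
$$
which is at most $\tau^2$ for $j\ge\tau n$ and small $\tau$. The operator $K_h-K'$ differs from $(I-\Pi_r)K_h$ by one of rank at most $2\tau n$. Lemmas 3.1 and 3.2 therefore apply. Choose first $\tau$ and then $\delta$ small, depending only on $a$ and $\eta$. ∎

### 4.2. A lower bound for the evidence

Let $V=R(\operatorname{ran}\Pi_M)\subset E$. This is a space of smooth functions of dimension at most $CM^d$. The next lemma shows that a correction from $V$ turns the damped linear response into an approximation of the true nonlinear response. In this subsection, constants may also depend on $h$ and $a$.

**Lemma 4.2.** *Let $h\in E_0$ be smooth and let $a\ge1$. Suppose that $z\in X$ satisfies*
$$
\|z\|_X\le a,\qquad p(z)\le a\sqrt n,\qquad\|K_hz\|\le a\sqrt n. \tag{4.1}
$$
*Then there is $g_z\in V$ with $\|g_z\|_E\le1$ such that, on the event (2.6),*
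$$
\big|\ell\big(v(m^\dagger+Lh+z+g)\big)-\ell(K_hz)\big|\le Cn(\log L)^{-1/8}
$$
*for all $g\in V$ with $\|g-g_z\|_E\le\sigma^2$. The constant and the threshold for $L$ do not depend on $z$.*

*Proof.* The function $\tilde v=K_hz$ solves $-\Delta\tilde v-L\nabla h\cdot\nabla\tilde v=Bz-M^2\Pi_M\tilde v$. Since $M\le L$, Lemma 2.2 gives $|\tilde v|_L\le C\sqrt n$.

*Step 1: the correction.* For $g\in V$ with $\|g\|_E\le1$, let $b_g=\nabla(m^\dagger+z+g)$. By (3.1) there is a unique $v_g\in Y^2$, continuous in $g$, with
$$
(\mathcal D_h-b_g\cdot\nabla)v_g=Bz.
$$
Since $(\mathcal D_h-b_g\cdot\nabla)(v_g-\tilde v)=b_g\cdot\nabla\tilde v$, (3.1) also gives
$$
\|v_g-\tilde v\|\le CM^{-2}L\sqrt n=C\sqrt n/\log L. \tag{4.2}
$$
The map $g\mapsto-\sigma M^2R\,\Pi_Mv_g$ takes values in $V$, and their $E$-norm is at most
$$
C\sigma M^{\alpha+2}\sqrt n=CL^{(d-\alpha)/2}(\log L)^{1+\alpha/2}.
$$
This tends to zero because $\alpha>d$. Brouwer's theorem gives a fixed point $g_z$ in the unit ball, and it satisfies $Bg_z=-M^2\Pi_Mv_{g_z}$. Put $m_z=m^\dagger+Lh+z+g_z$. Using $Bh=0$, we obtain
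$$
-\Delta v_{g_z}-\nabla m_z\cdot\nabla v_{g_z}=Bz-M^2\Pi_Mv_{g_z}=B(m_z-m^\dagger).
$$
Thus $v_{g_z}=v(m_z)$ by (2.3).

*Step 2: stability.* Let $m=m^\dagger+Lh+z+g$ with $\|g-g_z\|_E\le\sigma^2$, and let $\mathcal L=\Delta+\nabla m\cdot\nabla$. We have $0\le u(m_z)\le1$ in $D$ and $|\nabla m_z|\le CL$. The interior $W^{2,p}$ estimate [8, Theorem 9.11], applied to the reflected solution on balls of radius $1/L$, gives $\|\nabla u(m_z)\|_\infty\le CL$. So $\varphi=u(m)-u(m_z)$ satisfies
$$
|\mathcal L\varphi|=|\nabla(g-g_z)\cdot\nabla u(m_z)|\le CL\sigma^2.
$$
The function $\mathcal Lu^\dagger=\nabla(z+g)\cdot\nabla u^\dagger$ is bounded independently of $L$. Hence, for a sufficiently large constant $\lambda$,
$$
\mathcal Le^{\lambda u^\dagger}=e^{\lambda u^\dagger}\big(\lambda^2|\nabla u^\dagger|^2+\lambda\mathcal Lu^\dagger\big)\ge1\quad\text{for }0\le x_1\le1.
$$
Since $\varphi$ vanishes for $x_1\in\{0,1\}$, the maximum principle gives $|\varphi|\le CL\sigma^2(e^\lambda-e^{\lambda u^\dagger})$. Therefore $\|v(m)-v(m_z)\|\le CL\sigma$, and (4.2) yields $\|v(m)-\tilde v\|\le C\sqrt n/\log L$.

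Finally, $Bg\in\operatorname{ran}\Pi_M$, so $p(m-m^\dagger)=p(z)$. Lemma 2.2 gives $|v(m)|_L\le C\sqrt n$. The claim follows by applying (2.6) to $v(m)-\tilde v$. ∎

**Lemma 4.3.** *Let $h\in E_0$ be smooth and let $\delta,\eta>0$. Then, w.h.p.,*
$$
Z(\|m/L-h\|_X<\delta)\ge\exp\big(-\tfrac12L^2\|h\|_E^2-nI_\theta(h)-\eta n\big).
$$

*Proof.* Substitute $m=m_*+w$ with $m_*=m^\dagger+Lh$. By the Cameron–Martin formula, we may integrate $w$ against $\mu_0$ with the additional weight
$$
\exp\big(-\tfrac12\|m_*\|_E^2-\langle\mathcal A^\alpha m_*,w\rangle\big).
$$
For $w$ in a bounded subset of $X$, this weight is $\exp(-\frac12L^2\|h\|_E^2+O(L))$.

Let $P_V$ be the $E$-orthogonal projection onto $V$. It extends continuously to $X$ because $V$ consists of smooth functions. Under $\mu_0$, the variables $g=P_Vw$ and $z=w-g$ are independent, and $g$ is standard normal in $V$. Each ball in $V$ of radius $\sigma^2$, with center of norm at most one, has probability at least $\exp(-CM^d\log L)=e^{-o(n)}$.

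Let $K=K_h(I-P_V)$, and let $\mathcal G_a$ be the set of $w$ for which $z$ satisfies (4.1). Integrate first over $g$ and apply Lemma 4.2. W.h.p.,
$$
Z(\|m/L-h\|_X<\delta)\ge e^{-\frac12L^2\|h\|_E^2-o(n)}\ \pi_K(\mathcal G_a)\int e^{\ell(Kw)}d\mu_0(w).
$$
The operator $K$ is admissible, and $K-K_h$ has rank $o(n)$. By Lemmas 3.1–3.3, the last integral equals $\exp(-nI_\theta(h)+o_{\mathbb P}(n))$.

For any continuous seminorm $\omega$, Jensen's inequality gives $\int\omega((I-P_V)w)^2d\mu_0\le\int\omega^2d\mu_0$. So Lemma 3.3 and (2.8) give $\mathbb E\,\pi_K(\mathcal G_a^c)\le C_0/a^2$, with $C_0$ independent of $a$. Hence $\pi_K(\mathcal G_a)\ge\frac12$ with probability at least $1-2C_0/a^2$. Since $a$ is arbitrary, the lemma follows. ∎

### 4.3. Large deviations in two dimensions

For $d=2$ we have $n=L^2$, so the prior and the determinant contribute at the same order. Define the *free energy* on $X$ by
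$$
F(h)=\begin{cases}\frac12\|h\|_E^2+I_\theta(h),&h\in E_0,\\ +\infty,&\text{otherwise.}\end{cases}
$$

**Theorem 4.4.** *Let $d=2$, $\alpha>2$ and $\theta\in\{0,1\}$, and let $m^\dagger$ be any smooth even function.*

*(i) The set $\mathcal M$ of minimizers of $F$ is nonempty and compact in $X$, and it contains no constant function.*

*(ii) We have $L^{-2}\log Z(X)\to-\min F$ in probability. For every closed set $S\subset X$, open set $O\subset X$ and $t\in\mathbb R$, w.h.p.,*
$$
\mu^y(m/L\in S)\le e^{-tL^2}\quad\text{if }t<\inf_SF-\min F,
$$
$$
\mu^y(m/L\in O)\ge e^{-tL^2}\quad\text{if }t>\inf_OF-\min F.
$$

*(iii) The posterior law of $m/L$ concentrates on every neighborhood of $\mathcal M$. Moreover, with $\bar m=\int_Dm$, w.h.p.,*
$$
\mu^y\big(\|m-\bar m\|\ge cL,\ \ \|m\|_X\le CL,\ \ \|u(m)-u^\dagger\|\le C\sigma L\big)\ge1-e^{-cL^2}.
$$

*Proof.* (i) Closed balls of $E_0$ are compact in $X$, and $I_\theta$ is continuous and nonnegative. So $F$ has compact sublevel sets, and $\mathcal M$ is nonempty and compact.

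Take a nonconstant $h\in E_0$ and put $e=(\nabla h\cdot k)^2/|k|^4$. Then $q_{th}=q_0/(1+t^2e)$. Since $qf_\theta'(q)\ge q^2/(1+q)^2$, Fatou's lemma gives
$$
\liminf_{t\to0}\frac{I_\theta(0)-I_\theta(th)}{t^2}\ge\frac1{8\pi^2}\int_D\int_{\mathbb R^2}\frac{q_0^2}{(1+q_0)^2}\,\frac{(\nabla h\cdot k)^2}{|k|^4}\,dk\,dx.
$$
Fix $x$ with $\nabla h(x)\ne0$. Choose a closed sector of positive angle that contains no direction orthogonal to $\nabla h(x)$ or to $\nabla u^\dagger(x)$. In this sector $q_0\to\infty$ as $k\to0$, and the integrand is comparable to $|k|^{-2}$ near the origin. The right-hand side is therefore infinite, and $F(th)<F(0)$ for small $t\ne0$. Every constant function has free energy at least $F(0)$, which proves (i).

(ii) By Lemma 4.3, Lemma 2.1(ii) and the continuity of $F$ on $E_0$,
$$
Z(LO)\ge e^{-tn}\quad\text{w.h.p., for }O\text{ open and }t>\inf_OF. \tag{4.3}
$$
For the upper bound we first prove a local statement: given $h_0\in X$, $a\ge1$ and $t<F(h_0)$, there is an open neighborhood $O$ of $h_0$ with
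$$
Z(LO\cap\mathcal S_a)\le e^{-tn}\quad\text{w.h.p.} \tag{4.4}
$$
On $\mathcal S_a$, equation (2.3) gives $\|\nabla u^\dagger\cdot\nabla(m-m^\dagger)\|\le Ca^2\sigma L^3$, which tends to zero. If $\nabla u^\dagger\cdot\nabla h_0\not\equiv0$, the set in (4.4) is therefore empty for small $O$ and large $L$.

Otherwise $F(h_0)=\sup_J\frac12\|P_Jh_0\|_E^2+I_\theta(h_0)$. Choose $J$, a number $t_1<\frac12\|P_Jh_0\|_E^2$ and $\eta>0$ with $t_1+I_\theta(h_0)-4\eta>t$. Take $\delta$ from Lemma 4.1, and a smooth even $h$ with $\|h-h_0\|_X<\delta/2$ and $I_\theta(h)>I_\theta(h_0)-\eta$. Set
$$
O=\{g\in X:\ \|g-h_0\|_X<\delta/2,\ \tfrac12\|P_Jg\|_E^2>t_1\}.
$$
Since $K'P_J=0$, the variables $P_Jm$ and $K'm$ are independent under $\mu_0$. Lemma 4.1 gives, w.h.p.,
$$
Z(LO\cap\mathcal S_a)\le e^{\eta n}\,\mathbb P(\chi_J^2>2t_1n)\int e^{\ell(K'm)}d\mu_0(m).
$$
The chi-square probability is at most $e^{-t_1n+o(n)}$. Lemma 3.3 now gives (4.4).

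Let $S$ be closed and $t<\inf_SF$. Fix $\zeta\in(1,\alpha-1)$. Closed balls of even $C^\zeta$ functions are compact in $X$. By (2.2), (2.5) and Lemma 2.3(ii), there are such a ball $\mathcal K$ and an $a$ for which the complement of $L\mathcal K\cap\mathcal S_a$ has $Z$-measure at most $2e^{-tn}$ w.h.p. Cover $S\cap\mathcal K$ by finitely many neighborhoods from (4.4). This gives $Z(LS)\le C_{S,t}\,e^{-tn}$ w.h.p.

Taking $S=O=X$ in this bound and in (4.3) proves the limit of $L^{-2}\log Z(X)$. Dividing by $Z(X)$ proves the rest of (ii).

(iii) Since $F$ has compact sublevel sets, its infimum outside an open neighborhood of $\mathcal M$ exceeds $\min F$. On a small neighborhood, $\|h-\bar h\|$ is bounded below by (i), and $\|h\|_X$ is bounded above. Now apply (ii). The bound on the pressure follows from Lemma 2.3(ii) with $t>\min F$. ∎

**Remark 4.1.** Some restriction on the truth is necessary. If $\theta=1$ and $m^\dagger$ is drawn from $\mu_0$, the posterior averages to $\mu_0$ and cannot escape. The smooth functions form a dense set of prior measure zero, which contains every finite Karhunen–Loève expansion.

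### 4.4. Inconsistency in three dimensions

For $d=3$ the determinant is of higher order than the prior cost, and it can also overcome direct information on the parameter. We allow a second data set
$$
y'=m^\dagger+\theta\sigma'W',
$$
where $W'$ is an independent white noise and $\sigma'=\sigma'(\sigma)\in(0,\infty]$. The value $\infty$ means that $y'$ is absent. The joint posterior $\mu^{y,y'}$ is obtained by adding
$$
\ell'(m)=\frac\theta{\sigma'}\langle W',m-m^\dagger\rangle-\frac{\|m-m^\dagger\|^2}{2\sigma'^2}
$$
to the exponent in (2.4). For finite $\sigma'$ the joint forward map is injective.

**Theorem 4.5.** *Let $d=3$ and $\theta\in\{0,1\}$, let Assumption 1 hold, and suppose that $\sigma'^{-2}=o(L)$. For every $0<\kappa<(\alpha-3)/(\alpha-5/2)$, w.h.p.,*
$$
\mu^{y,y'}\big(\|m\|_\infty\le L^\kappa\big)\le e^{-cL^3}.
$$
*If $\sigma'\to0$, the posterior based on $y'$ alone concentrates at $m^\dagger$ in the maximum norm.*

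*Proof.* Choose a noninteger $\zeta\in(3/2,\alpha-3/2)$ with $\kappa(\zeta-1)+3/2<\zeta$. By (2.2) and (2.5), $Z(\|m\|_{C^\zeta}>a_0\sqrt n)\le e^{-n}$ w.h.p. for large $a_0$. If $\|m\|_{C^\zeta}\le a_0\sqrt n$ and $\|m\|_\infty\le L^\kappa$, interpolation gives
$$
\|m\|_X\le C_\zeta\|m\|_\infty^{1-1/\zeta}\|m\|_{C^\zeta}^{1/\zeta}=o(L).
$$
By Lemma 2.3(ii), the set of such $m$ outside a suitable $\mathcal S_a$ has $Z$-measure at most $e^{-n}$ w.h.p. On $\mathcal S_a$ we apply Lemma 4.1 with $h=0$ and $\eta=I_\theta(0)/4$, followed by Lemma 3.3. We obtain $c_0>0$ with
$$
Z(\|m\|_\infty\le L^\kappa)\le e^{-5c_0n}\quad\text{w.h.p.}
$$

Take a smooth $h\in E_0$ with $\nabla h\ne0$ almost everywhere. By dominated convergence, $I_\theta(th)\to0$ as $t\to\infty$, so we may assume $I_\theta(h)<c_0$. Let $S=\{\|m/L-h\|_X<1\}$. Since $L^2=o(n)$, Lemma 4.3 gives $Z(S)\ge e^{-2c_0n}$ w.h.p.

Let $Z'$ be the unnormalized joint posterior. We have $\mathbb E[Z'(\cdot)\mid W]\le Z(\cdot)$, so $Z'(\|m\|_\infty\le L^\kappa)\le e^{-4c_0n}$ w.h.p. Let $m_S$ be the mean of $\mu^y$ conditioned on $S$. It is independent of $W'$ and has norm $O(L)$. Jensen's inequality gives
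$$
\log\frac{Z'(S)}{Z(S)}\ge\frac\theta{\sigma'}\langle W',m_S-m^\dagger\rangle-\frac{C_hL^2}{\sigma'^2}=o_{\mathbb P}(n).
$$
Thus $Z'(X)\ge e^{-3c_0n}$ w.h.p., which proves the first claim.

The posterior based on $y'$ alone is Gaussian with covariance $\mathcal C'=(\mathcal C_0^{-1}+\sigma'^{-2})^{-1}$. After averaging over $W'$, the error $m-m^\dagger$ is Gaussian with mean $-\mathcal C'\mathcal C_0^{-1}m^\dagger$ and covariance at most $2\mathcal C'\le2\mathcal C_0$. As $\sigma'\to0$, the mean tends to zero in $E$ and $\operatorname{tr}\mathcal C'\to0$. So the error is bounded in probability in $X$ and tends to zero in probability in $L^2$. By interpolation it also tends to zero in the maximum norm. ∎

## 5. Comparison with the Hessian-based Approximation

### 5.1. The MAP point

As in [3], a MAP point $m_1$ is a minimizer over $E$ of
$$
\mathcal J(m)=\tfrac12\|m\|_E^2-\ell(v(m)).
$$
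This functional is weakly lower semicontinuous, because $E$ is compactly embedded in $X$.

**Theorem 5.1.** *Let Assumption 1 hold. If $\theta=0$, MAP points exist and satisfy $\|m_1\|_E\le\|m^\dagger\|_E$. If $\theta=1$ and $d=2$, then for every $\varepsilon>0$, w.h.p., MAP points exist and all of them satisfy $\|m_1\|_X<\varepsilon L$.*

*Proof.* The case $\theta=0$ follows from $\ell\le0$ and $\mathcal J(m^\dagger)=\frac12\|m^\dagger\|_E^2$. Let $\theta=1$ and $d=2$, and work on the event (2.6).

*Step 1: coercivity.* We show that $\mathcal J(m)\ge\Lambda^2/4$ whenever $\Lambda:=\|m\|_E\ge a_0L$, for a large constant $a_0$. By (2.7), for $0<\tau\le1$,
$$
\Lambda^{-2}\|(I-\Pi_{\tau\Lambda})B(m-m^\dagger)\|\le C\tau^{1-\alpha}\Lambda/a_0.
$$
With $\tau=1$, Lemma 2.2 gives $|v|_\Lambda\le C(\|v\|+\Lambda)$ for $v=v(m)$.

Given $\delta>0$, write $m=\Lambda(h+g)$ with $h=P_Jm/\Lambda$. Here $J$ is chosen, independently of $m$, so that $\|g\|_X\le\delta$. Let $\chi$ be the Fourier multiplier that equals $0$ for $|k|\le\tau\Lambda$, equals $1$ for $|k|\ge2\tau\Lambda$, and is linear in $|k|$ in between. Since $h$ is a trigonometric polynomial of bounded degree and size, $\|[\chi,\partial_ih]\|\le C_J/(\tau\Lambda)$. Applying $\chi$ to (2.3) gives
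$$
(-\Delta-\Lambda\nabla h\cdot\nabla)\chi v=\chi B(m-m^\dagger)+\Lambda\chi(\nabla g\cdot\nabla v)+\Lambda\sum_i[\chi,\partial_ih]\partial_iv.
$$
Testing with $\chi v$, we obtain
$$
\Big(\tau^2-\frac{C_J}\Lambda\Big)\|\chi v\|\le\frac{C\tau^{1-\alpha}\Lambda}{a_0}+\Big(\delta+\frac{C_J}{\tau\Lambda}\Big)|v|_\Lambda.
$$
For fixed $\tau$, choose $\delta$ small and $a_0\ge1/\tau$ large. Then
$$
\|(I-\Pi_{2\tau\Lambda})v\|\le\|\chi v\|\le\tau^8(\|v\|+\Lambda).
$$
Apply the first bound in (2.6) to the frequencies below $2\tau\Lambda$, and the second to those above. This gives $|\langle W,v\rangle|\le C\tau\Lambda(\|v\|+\Lambda)$, with $C$ independent of $\tau$. For small $\tau$ it follows that $\ell(v)\le\Lambda^2/4$, as required.

Consequently minimizers exist, and they satisfy $\|m_1\|_E\le a_0L$ and $\ell(v(m_1))\ge-\frac12\|m^\dagger\|_E^2$. By (2.8) and Lemma 2.3(i), they lie in a fixed set $\mathcal S_a$.

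*Step 2: a competitor.* Let $z$ maximize $\ell(K_0z)-\frac12\|z\|_E^2$. By Lemma 3.3, $\|z\|_E=O_{\mathbb P}(\sqrt n)$. Moreover, (4.1) holds for $h=0$ with probability arbitrarily close to one if its constant is large. Evaluate $\mathcal J$ at $m^\dagger+z+g_z$. Lemmas 4.2, 3.3 and 3.2 give
$$
\min\mathcal J\le-nI_*(0)+o_{\mathbb P}(n). \tag{5.1}
$$

*Step 3: exclusion of nonzero profiles.* The set $\{h:\|h\|_E\le a_0,\ \|h\|_X\ge\varepsilon\}$ is compact in $X$. For $h_0$ in this set, choose $J$ and $\eta>0$ with $\frac12\|P_Jh_0\|_E^2>4\eta$. Apply Lemma 4.1 with a smooth $h$ close to $h_0$, and put $w=(I-P_J)m$. W.h.p., for all $m\in E\cap\mathcal S_a$ with $m/L$ in a small neighborhood of $h_0$,
$$
\mathcal J(m)\ge4\eta n+\tfrac12\|w\|_E^2-\ell(K'w)-\eta n\ge-nI_*(h)+\eta n.
$$
The last step uses Lemma 3.3. Since $I_*(h)\le I_*(0)$, (5.1) shows that w.h.p. no such $m$ is a minimizer. A finite cover completes the proof. ∎

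### 5.2. The Gaussian approximation and the quadrature points

Let $\mu_1=\mathcal N(m_1,\mathcal C_1)$ with $\mathcal C_1=(H+\mathcal C_0^{-1})^{-1}$, where $H$ is any positive semi-definite misfit Hessian, such as the Gauss–Newton Hessian. The sparse quadrature of [3] applies Gauss–Hermite rules, with $\nu+1$ points on level $\nu$, to the Karhunen–Loève coefficients of $\mu_1$.

**Corollary 5.2.** *In the setting of Theorem 4.4 there are $c,c'>0$ such that, w.h.p., the set $S=\{\|m\|\ge cL\}$ satisfies*
$$
\mu^y(S)\ge1-e^{-c'L^2},\qquad\mu_1(S)\le e^{-c'L^2}.
$$
*In particular, the total variation distance between $\mu^y$ and $\mu_1$ tends to one in probability. W.h.p., no Hessian-based sparse quadrature with a downward closed index set of at most $c'L^2$ elements has a point in $S$.*

*Proof.* The first bound is Theorem 4.4(iii). By Theorem 5.1, $\|m_1\|\le cL/2$ w.h.p. Since $\mathcal C_1\le\mathcal C_0$, Gaussian concentration gives the second bound.

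The Gauss–Hermite points of level $\nu$ are the eigenvalues of a Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt\nu$. They are therefore bounded by $2\sqrt\nu$. In a downward closed set of $N$ indices, each index satisfies $\sum_j\nu_j<N$. Every quadrature point thus satisfies $\|m-m_1\|\le2\gamma^{-\alpha/2}\sqrt N$. ∎

### 5.3. A homogeneous medium

The eigenvalue comparison in [3, Section 4.2] bounds the Hessian-based covariance by the prior. The simplest example shows that the true posterior covariance obeys no such bound.

**Corollary 5.3.** *Let $d=2$, $\alpha>2$, $m^\dagger=0$, $\theta=0$ and $\gamma\le2\pi^2\beta$. Then $m_1=m^\dagger$ is the unique MAP point, and the full misfit Hessian at $m_1$ is positive semi-definite. Nevertheless, for small $\sigma$, the largest eigenvalue of the covariance of $\mu^y$ is at least $c\,\sigma^{-2/(\alpha+1)}$.*

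*Proof.* The first two statements follow from Theorem 5.1 and $v(0)=0$. Here $u^\dagger=1-x_1$, so $E_0$ consists of functions of $x_2$. On $E_0$, the value $I_0(h)$ depends only on the distribution of $|h'|$.

Suppose that a minimizer of $F$ has the form $h=\sum_{j\ge0}h_j\cos(2\pi jx_2)$. Put $\tilde h=2\sum_{j\ge1}h_j\cos(\pi jx_2)$. Then $h'(x_2)=\tilde h'(2x_2)$, so $I_0(\tilde h)=I_0(h)$. For $j\ge1$,
$$
(\gamma+4\beta\pi^2j^2)^\alpha\ge2^\alpha(\gamma+\beta\pi^2j^2)^\alpha>4(\gamma+\beta\pi^2j^2)^\alpha.
$$
Since $h$ is nonconstant, $\|\tilde h\|_E<\|h\|_E$, which is a contradiction.

Every minimizer therefore has a nonzero coefficient on $\cos(\pi jx_2)$ for some odd $j$. By compactness there is a finite set of odd $j$ for which $\sum_j\langle h,\cos(\pi jx_2)\rangle^2\ge c$ on a neighborhood of $\mathcal M$. By Theorem 4.4(iii), one of the corresponding coefficients of $m$ has posterior second moment at least a constant times $L^2$. Its posterior mean is zero, because $\mu^y$ is invariant under $x_2\mapsto1-x_2$. ∎

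## 6. Conclusions

For source-free Darcy flow with a fixed Gaussian prior of order $\alpha>d$, a smooth truth and full pressure data, the posterior does not revert to the prior in the uninformed directions. In two dimensions it escapes at the rate $\sigma^{-1/(\alpha+1)}$. Its location is determined by a free energy that includes the Hessian determinant, and the MAP point gives no indication of this. In three dimensions, for flows without stagnation points, the same mechanism makes an identifiable joint inversion inconsistent.

Several questions remain open. Our proofs do not cover $\alpha\le d$, which includes the common choice $\alpha=2$. We have not determined the exact rate of escape for $d=3$, the least regularity of the truth that forces escape, or the number of point observations needed to produce the effect.

## Appendix A. Proof of Lemma 3.2

For $0<\varepsilon<1$ put
$$
\mathcal D^\varepsilon=-\Delta-L\nabla h\cdot\nabla+\varepsilon L^2,\qquad
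G^\varepsilon=(\mathcal A+\varepsilon L^2)^{-\alpha/2}\mathcal A^{\alpha/2},\qquad
K^\varepsilon=(\mathcal D^\varepsilon)^{-1}BG^\varepsilon.
$$
For large $L$ we have $\langle\mathcal D^\varepsilon\varphi,\varphi\rangle\ge\|\nabla\varphi\|^2$, so $K^\varepsilon$ satisfies (3.3). The resolvent identity gives
$$
K_h-K^\varepsilon=K_h(I-G^\varepsilon)+\mathcal D_h^{-1}(\varepsilon L^2-M^2\Pi_M)K^\varepsilon.
$$
Here $0\le I-G^\varepsilon\le\frac\alpha2\varepsilon L^2\mathcal A^{-1}$ and $M^2\le\varepsilon L^2$. Hence
$$
s_j(K_h-K^\varepsilon)\le C\varepsilon(n/j)^{\rho+2/d}.
$$
By Lemma 3.1,
$$
\lim_{\varepsilon\to0}\ \limsup_{\sigma\to0}\ n^{-1}|\Psi_f(K_h)-\Psi_f(K^\varepsilon)|=0. \tag{A.1}
$$

Now fix $\varepsilon$. The operator $K^\varepsilon(K^\varepsilon)^*$ is the restriction to $Y$ of the following operator on $L^2(\mathbb T)$, which commutes with all coordinate reflections:
$$
T=(\mathcal D^\varepsilon)^{-1}B(\mathcal A+\varepsilon L^2)^{-\alpha}B^*\big((\mathcal D^\varepsilon)^{-1}\big)^*.
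$$
We use the semiclassical calculus with parameter $1/L$; see [20, Chapters 4 and 14]. The operator $L^{-2}\mathcal D^\varepsilon$ is elliptic, with symbol $|k|^2+\varepsilon-i\nabla h\cdot k$. Recall that $\sigma^{-1}=L^{\alpha+1}$. By the rules for inverses, adjoints and products, $T$ is a uniformly bounded semiclassical operator of order $-2\alpha-2<-d$, with principal symbol
$$
q^\varepsilon=\frac{(\nabla u^\dagger\cdot k)^2}{(\beta|k|^2+\varepsilon)^\alpha\big((|k|^2+\varepsilon)^2+(\nabla h\cdot k)^2\big)}.
$$
Consequently, for each $j\ge1$, the kernel of $T^j$ satisfies, uniformly on $\mathbb T$,
$$
T^j(x,x)=\frac n{(2\pi)^d}\int(q^\varepsilon)^j\,dk+o(n),\qquad
|T^j(x,x')|\le\frac{C_{j,\varepsilon,h}\,n}{(1+L\operatorname{dist}(x,x'))^2}.
$$

Let $\mathcal R_i$ be the reflection in $x_i$. The projection of $L^2(\mathbb T)$ onto $Y$ is $2^{-d}(I-\mathcal R_1)\prod_{i\ge2}(I+\mathcal R_i)$. By the kernel bound, each nontrivial product of reflections contributes $O(n/L)$ to the trace of $T^j$ on $Y$. Since $\mathbb T$ consists of $2^d$ reflected copies of $D$,
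$$
n^{-1}\operatorname{tr}_YT^j\to(2\pi)^{-d}\int_D\int_{\mathbb R^d}(q^\varepsilon)^j\,dk\,dx.
$$

The spectra of the operators $T$ and the values of $q^\varepsilon$ lie in a fixed bounded interval. Approximate the continuous function $f(t)/t$ uniformly on this interval by polynomials, and use $\operatorname{tr}_YT=O(n)$. This yields
$$
n^{-1}\Psi_f(K^\varepsilon)\to\frac1{2(2\pi)^d}\int_D\int_{\mathbb R^d}f(q^\varepsilon)\,dk\,dx.
$$
As $\varepsilon\downarrow0$ we have $q^\varepsilon\uparrow q_h$. Monotone convergence and (A.1) complete the proof. ∎
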